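\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{algorithm}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\M}{\mathbb{M}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Hy}{\mathbb{H}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\Hess}{Hess}

\begin{document}

\title{The error tolerance of the Busemann hybrid projection-proximal point algorithm with classical subgradients}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Busemann hybrid projection-proximal point algorithm corrects an inexact proximal step by projecting onto a horosphere. It converges for every relative error $\sigma<1$ when it is given Busemann subgradients, which many convex functions lack. We ask how much error it tolerates when it is given classical subgradients, or values of a monotone vector field. The horosphere then need not separate the iterate from the solutions. Nevertheless, Fej\'er descent and global convergence persist below a threshold $\sigma^*$ that depends only on the Hadamard manifold. We prove a gap and rigidity theorem: $\sigma^*=1$ on flat manifolds, $\sigma^*\le1/\sqrt5$ on all others, and equality characterizes real hyperbolic space. Pinched negative curvature gives an explicit positive lower bound. On the universal cover of a closed nonflat manifold of nonpositive curvature, $\sigma^*>0$ exactly when the geodesic flow is Anosov. On symmetric spaces $\sigma^*$ takes the values $1$, $1/\sqrt5$, $1/\sqrt6$ and $0$, and it is the exact convergence threshold for monotone vector fields. Finally, for every $\sigma>0$ the algorithm can cycle on a convex function of positive definite matrices.

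\noindent\textbf{keywords:} Hadamard manifolds, Busemann function, horosphere projection, proximal point algorithm, monotone vector field, rigidity
\end{abstract}

\section{Introduction}

Let $\M$ be a Hadamard manifold and $A$ a monotone, possibly set-valued, vector field on $\M$. We consider the problem
\begin{equation}\label{eq:problem}
\text{find } z\in\M \text{ such that } 0\in A(z).
\end{equation}
The main example is the subdifferential $A=\partial f$ of a convex function $f\colon\M\to\R$, for which \eqref{eq:problem} amounts to minimizing $f$.

The proximal point algorithm \cite{Rock} was brought to Hadamard manifolds in \cite{FO} for convex functions and in \cite{LLM} for monotone fields. Its inexact versions usually ask for summable errors; see, for example, \cite{BFP}. In Hilbert spaces, Solodov and Svaiter \cite{SS} showed that a fixed relative error $\sigma<1$ is harmless if each step is followed by a projection onto a hyperplane. D\'iaz Mill\'an, Ferreira, Louzeiro and Ugon \cite{DFLU} replaced the hyperplane by a horosphere. Their \emph{Busemann hybrid projection-proximal point algorithm} (BHPPM) converges for every $\sigma<1$ on every Hadamard manifold.

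That result requires Busemann subgradients \cite{GLLN,CK}, which force the solutions into a horoball, as in \cite{LLN}. The requirement is restrictive: by the examples in \cite{DFLU}, even a sum of two distance functions on the hyperbolic plane can fail it. The iteration itself, however, makes sense for any subgradient. This suggests the following question.
\begin{quote}
\emph{How much relative error does the unchanged BHPPM tolerate when it is run with classical subgradients?}
\end{quote}
Since the solutions may now lie outside the horoball, one might expect that it tolerates none. We show that the answer is a scale-invariant constant $\sigma^*(\M)$, which is often positive and which recognizes several classical geometries.

The paper is arranged as follows. Subsection~\ref{sec:contrib} lists the results and compares them with earlier work. Sections~\ref{sec:basic} and~\ref{sec:bus} collect the geometric facts that we use. Section~\ref{sec:tol} defines $\sigma^*(\M)$ and studies it on general manifolds, and Section~\ref{sec:sym} computes it on symmetric spaces. Section~\ref{sec:alg} proves convergence below the threshold and constructs nonconvergent runs above it. Section~\ref{sec:concl} states what remains open.

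\subsection{Contributions and relation to the literature}\label{sec:contrib}

The \emph{Fej\'er tolerance} $\sigma^*(\M)$ is the supremum of the error levels at which no step can increase the distance to a solution. It is the same for convex functions and for monotone fields (Remark~\ref{re:convex}). Our results are the following.
\begin{itemize}
\item If $\sigma<\sigma^*(\M)$, the algorithm converges for monotone fields, with a complexity bound in which the geometry enters only through $\sigma^*(\M)$ (Theorem~\ref{th:conv}).

\item Either $\M$ is flat and $\sigma^*(\M)=1$, or $\sigma^*(\M)\le1/\sqrt5$, with equality exactly in constant negative curvature (Theorem~\ref{th:gap}). No curvature bound or homogeneity is assumed.

\item If $-b^2\le K\le-a^2<0$, then $\sigma^*(\M)\ge a/\sqrt{a^2+(3b-a)^2}$ (Theorem~\ref{th:pinch}). If $\M$ covers a closed nonflat manifold, then $\sigma^*(\M)>0$ if and only if the geodesic flow is Anosov (Theorem~\ref{th:anosov}).

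\item On symmetric spaces the tolerance is as follows (Theorem~\ref{th:sym}).
\begin{center}
\begin{tabular}{lc}
\hline
$\M$ & $\sigma^*(\M)$\\ \hline
Euclidean space & $1$\\
real hyperbolic space & $1/\sqrt5$\\
rank one, nonconstant curvature & $1/\sqrt6$\\
rank at least two, nonflat & $0$\\ \hline
\end{tabular}
\end{center}
Above these values, convergence fails for some monotone field (Theorem~\ref{th:fail}).

\item For every $\sigma\in(0,1)$, the algorithm has a periodic run for some Lipschitz convex function of positive definite matrices (Theorem~\ref{th:cycle}). Thus no positive tolerance allows one to drop the Busemann hypothesis from the theorem of \cite{DFLU} on all manifolds.
\end{itemize}

Besides \cite{DFLU}, the closest work is that of Louzeiro, Serra and Vieira \cite{LSV}. They use classical subgradients and project onto the set $\{z:\ip{v}{\log_qz}\le0\}$. They obtain convergence for all $\sigma<1$ when these sets are convex, which they verify on surfaces and in constant curvature. In those cases their correction tolerates more error than the horosphere step. On general manifolds their results require summable tolerances. In dimension at least three, convexity of all these sets makes their boundaries totally geodesic, which forces constant curvature by Cartan's axiom of planes. Our positive results need no such convexity and cover all pinched negatively curved manifolds. They also extend the BHPPM to monotone fields without the new notion of monotonicity envisaged in \cite{DFLU}.

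Our geometric tools are the horosphere comparison estimates of Heintze and Im Hof \cite{HI}, Eberlein's characterization of Anosov geodesic flows \cite{Eb}, and the half-space model of rank one spaces \cite{CDKR,BTV}. The link between Busemann Hessians and rank is studied in \cite{IKPS}. The use of rotations to defeat an inexact proximal method comes from the linear setting; see \cite{SS}. We are not aware of earlier work on $\sigma^*$.

\section{Basic results about Hadamard manifolds}\label{sec:basic}

In this section, we fix notation; see \cite{BH,Sakai} for background. Throughout, $\M$ is a Hadamard manifold of finite dimension at least two, with distance $d$ and sectional curvature $K$. The distance is jointly convex, $\frac12d^2(\cdot,z)$ is $1$-strongly convex, and
\begin{equation}\label{eq:log}
\|\log_qx-\log_qy\|\le d(x,y),\qquad\forall q,x,y\in\M.
\end{equation}
A field $A$ is \emph{monotone} if $\ip{u}{\log_xy}+\ip{w}{\log_yx}\le0$ whenever $u\in A(x)$ and $w\in A(y)$. The subdifferential of a convex function $f\colon\M\to\R$ is monotone and has closed graph. A Killing field $X$ is monotone, since $\ip{X}{\gamma'}$ is constant along each geodesic $\gamma$. If $A$ is monotone and $v\in A(q)$, every zero of $A$ belongs to
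\[
L_{q,v}:=\{z\in\M:\ \ip{v}{\log_qz}\le0\}.
\]

We also use the following facts on nonflat symmetric Hadamard manifolds \cite{Hel}, all understood up to rescaling the metric. In rank one, the isometry group is transitive on unit tangent vectors. Such a space either has constant curvature or contains a totally geodesic complex hyperbolic plane $\C\Hy^2$. In rank at least two there is a totally geodesic $\Hy^2\times\R$, spanned by the hyperbolic plane attached to a root and a line in the kernel of that root. The space $\mathbb P_n$ of real positive definite $n\times n$ matrices, with the affine-invariant metric, is symmetric of rank $n$, and $\mathbb P_2=\Hy^2\times\R$.

\section{The Busemann function and its Hessian}\label{sec:bus}

In this section, we recall the second order theory of Busemann functions. For $v\in T_q\M\setminus\{0\}$, let
\[
B_{q,v}(p):=\lim_{t\to+\infty}\big(d(p,\exp_q(tv))-t\|v\|\big).
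\]
The function $B=B_{q,-v}$ is convex and $C^2$. Its gradient $N:=\grad B$ is a unit field whose integral curves are geodesics. Moreover $B(q)=0$ and $N(q)=v/\|v\|$. For a unit vector $u\in T_x\M$, put
\[
U_u:=\Hess B_{x,u}(x),\qquad S_u:=U_u+U_{-u}.
\]
These operators are positive semidefinite and annihilate $u$, and $\Hess B(x)=U_{-N(x)}$. These facts and the next lemma are standard; see \cite{HI,Eb,Sakai}.

\begin{lemma}\label{le:facts}
Let $\gamma(t)=\exp_x(tu)$ with $\|u\|=1$, and write $U(t)=U_{\gamma'(t)}$.
\begin{enumerate}
\item[(i)] The Hessian of $d(\cdot,\gamma(t))$ at $x$ decreases to $U_u$ as $t\to+\infty$.
\item[(ii)] The perpendicular Jacobi fields along $\gamma$ that are bounded on $[0,\infty)$ are the solutions of $J'=-UJ$. They are the variation fields, perpendicular to $\gamma$, of the flow of $-\grad B_{x,u}$. Furthermore $U'=U^2+R$, where $R=R(\cdot,\gamma')\gamma'$.
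\item[(iii)] Let $\rho=d(\cdot,z)$. On $(\grad\rho)^\perp$ we have $\Hess\rho\ge1/\rho$. If $K\le-a^2$, then $\Hess\rho\ge a\coth(a\rho)$ there, and $U_u\ge a$ on $u^\perp$. If $K\ge-b^2$, then $\Hess\rho\le b\coth(b\rho)$ and $U_u\le b$.
\end{enumerate}
\end{lemma}

\begin{remark}\label{re:par}
A Jacobi field $J$ that is bounded on $[0,\infty)$ and has $J'(0)=0$ is parallel there. Indeed, $(\|J\|^2)''\ge2\|J'\|^2$, and a bounded convex function on $[0,\infty)$ with zero initial derivative is constant.
\end{remark}

\begin{example}\label{ex:U}
In real hyperbolic space with $K=-1$, the operator $U_u$ is the identity on $u^\perp$. In $\C\Hy^2$ with $-4\le K\le-1$, we have $U_ux=x+\ip{x}{iu}iu$ for $x\perp u$.
\end{example}

\section{Projection onto horospheres and the Fej\'er tolerance}\label{sec:tol}

In this section, we study a single step of the algorithm. The relative error criterion is a condition on an angle (Lemma~\ref{le:angle}), so we work with angles.

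Let $\theta\in[0,\pi/2)$. A triple $(p,q,v)$, with $p\ne q$ and $v\in T_q\M\setminus\{0\}$, is \emph{$\theta$-admissible} if the angle between $v$ and $\log_qp$ is at most $\theta$. For such a triple we always write $B=B_{q,-v}$ and $N=\grad B$. Convexity of $B$ gives
\begin{equation}\label{eq:h}
h:=B(p)\ge d(p,q)\cos\theta>0.
\end{equation}
The projection of $p$ onto the horosphere $\{B=0\}$ is
\[
p^+:=\exp_p(-hN(p)).
\]
It does not change when $v$ is multiplied by a positive number. If $\theta=0$, then $p^+=q$, and we call the step \emph{exact}. Suppose that $p,q$ lie in a complete totally geodesic submanifold $F$ and $v\in T_qF$. Then $B|_F$ is a Busemann function of $F$, so $N$ is tangent to $F$ and $p^+$ may be computed in $F$.

\begin{definition}\label{def:tol}
An angle $\theta\in[0,\pi/2)$ is \emph{safe} if $d(p^+,z)\le d(p,z)$ for every $\theta$-admissible triple $(p,q,v)$ and every $z\in L_{q,v}$. Let $\theta^*$ be the supremum of the safe angles. The \emph{Fej\'er tolerance} of $\M$ is $\sigma^*(\M):=\sin\theta^*$.
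\end{definition}

The angle $0$ is safe by \eqref{eq:log}, and $\sigma^*$ is unchanged by rescaling the metric.

\begin{remark}\label{re:convex}
Definition~\ref{def:tol} asks no more than Fej\'er descent for convex minimization. Suppose that $\ip{v}{\log_qz}<0$. Let $e$ be the unit vector at $q$ pointing to $z$, and let $\Gamma$ be the geodesic line through $q$ and $z$. The convex function
\begin{equation}\label{eq:valley}
f=-\ip{v}{e}\,d(\cdot,z)+\|v\|\,d(\cdot,\Gamma)
\end{equation}
is minimized at $z$. By \eqref{eq:log}, $d(x,\Gamma)$ is at least the norm of the part of $\log_qx$ orthogonal to $e$. Hence $v\in\partial f(q)$. Such points $z$ are dense in $L_{q,v}$.
\end{remark}

\subsection{Necessary conditions}

We first examine short steps when $z$ is on the boundary of $L_{q,v}$. For orthonormal $e,n\in T_q\M$, define
\[
Y(e,n):=U_{-n}e-U_en+\ip{U_en}{n}n\in n^\perp.
\]

\begin{lemma}\label{le:exp}
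Let $e,n\in T_q\M$ be orthonormal, $w\perp n$ and $D>0$. Put $z=\exp_q(De)$, $v=n$ and $p=\exp_q(r(n+w))$. As $r\downarrow0$,
\[
d(p,z)-d(p^+,z)=c_Dr^2+o(r^2),\qquad\text{where}\quad\lim_{D\to\infty}c_D=\tfrac12\ip{U_en}{n}-\ip{Y(e,n)}{w}.
\]
Moreover, $\log_qp^+=rw+O(r^2)$, uniformly for bounded $w$.
\end{lemma}

\begin{proof}
Use normal coordinates at $q$. Since $B$ is $C^2$, we have $h=r+O(r^2)$ and $N(p)=n+O(r)$. Hence the geodesic $\eta\colon[0,1]\to\M$ from $p^+$ to $p$ satisfies $\eta(s)=r(w+sn)+O(r^2)$, uniformly for bounded $w$.

The function $g=\ip{\grad d(\cdot,z)}{N}$ is $C^1$ near $q$. It satisfies $g(q)=0$ and $\grad g(q)=Hn-U_{-n}e$, where $H$ is the Hessian of $d(\cdot,z)$ at $q$. Therefore
\[
d(p,z)-d(p^+,z)=h\int_0^1g(\eta(s))\,ds=r^2\ip{Hn-U_{-n}e}{w+\tfrac12n}+o(r^2).
\]
It remains to use $U_{-n}n=0$ and Lemma~\ref{le:facts}(i).
\end{proof}

The solution and the horosphere enter this expansion through the same family of operators. We can therefore exchange the roles of $e$ and $n$.

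\begin{proposition}\label{pr:nec}
Let $\theta$ be safe and $\tau=\tan\theta$. For every orthonormal pair $e,n$ and all choices of signs,
\begin{align}
2\tau\|Y(e,n)\|&\le\ip{U_en}{n},\label{eq:I}\\
2\tau\ip{U_{\pm n}e}{e}&\le\ip{U_{\pm e}n}{n},\label{eq:II}\\
4\tau^2\|S_ne\|&\le\ip{S_ne}{e}.\label{eq:III}
\end{align}
\end{proposition}

\begin{proof}
If $\|w\|\le\tau$, the triple in Lemma~\ref{le:exp} is $\theta$-admissible and $z\in L_{q,n}$. Thus $c_D\ge0$. Letting $D\to\infty$ and optimizing over $w$ gives \eqref{eq:I}. Since $\ip{Y(e,n)}{e}=\ip{U_{-n}e}{e}$, applying \eqref{eq:I} to $(\pm e,\pm n)$ gives \eqref{eq:II}.

Next, $Y(e,n)+Y(e,-n)=S_ne$, so \eqref{eq:I} yields $\tau\|S_ne\|\le\ip{U_en}{n}$. Exchanging $e$ and $n$ in \eqref{eq:II} yields $4\tau\ip{U_en}{n}\le\ip{S_ne}{e}$. These two estimates imply \eqref{eq:III}.
\end{proof}

\subsection{A sufficient condition}

We now treat steps of arbitrary length. The idea is to follow the derivative of a radial function in the direction $N$, first along the horosphere from $q$ to $p^+$ and then along the geodesic from $p^+$ to $p$.

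\begin{lemma}\label{le:suff}
Let $0<a\le b$, and assume that $a\le U_u\le b$ on $u^\perp$ for every unit vector $u$. Assume that for each $z\in\M$ there is a smooth positive function $C$ on $\M$, which is a strictly increasing function of $d(\cdot,z)$, such that
\begin{equation}\label{eq:C}
\|\grad C\|\le aC,\qquad a^2C\le\Hess C\le abC.
\end{equation}
Then the angle $\theta$ given by $\tan\theta=a/(3b-a)$ is safe.
\end{lemma}

\begin{proof}
Put $\beta=(3b-a)/2\ge a$ and $\tau=\tan\theta=a/(2\beta)$. Let $(p,q,v)$ be $\theta$-admissible and $z\in L_{q,v}$.

\emph{Step 1: a short path in the horosphere.} Let $\gamma\colon[0,r]\to\M$ be the unit speed geodesic from $q$ to $p$, and put $c=(B\circ\gamma)'$. Then $c(0)\ge\cos\theta$ and $c'\ge a(1-c^2)$. The function $T=\sqrt{1-c^2}/c$ therefore satisfies
\[
(T^2)'=-2c'/c^3\le-2aT^2/c\le-2acT^2.
\]
It follows that $T\le\tau e^{-aB\circ\gamma}$.

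Let $\pi(x)=\exp_x(-B(x)N(x))$. Its differential annihilates $N$. Where $B\ge0$, Lemma~\ref{le:facts}(ii) shows that its norm on $N^\perp$ is at most $e^{-aB}$. Hence $\pi\circ\gamma$ joins $q$ to $p^+$ inside $\{B=0\}$, and its length $\ell$ satisfies
\begin{equation}\label{eq:ell}
\ell\le\int_0^re^{-aB\circ\gamma}\,Tc\,ds\le\tau\int_0^he^{-2at}\,dt=\frac{1-e^{-2ah}}{4\beta}.
\end{equation}

\emph{Step 2: along the horosphere.} Let $G=\ip{\grad C}{N}/(aC)$. Since $z\in L_{q,v}$, we have $G(q)\ge0$. For a unit vector $y\perp N$,
\[
dG(y)=\frac{\Hess C(y,N)+\Hess B(y,\grad C)}{aC}-G\,\frac{dC(y)}{C}.
\]
As $y$ and $N$ are orthonormal, \eqref{eq:C} gives $|\Hess C(y,N)|\le(ab-a^2)C/2$. Thus
\[
|dG(y)|\le\tfrac12(b-a)+b+a|G|\le\beta(1+|G|).
\]
Consequently $\ln(1+\max\{-G,0\})$ is $\beta$-Lipschitz with respect to arc length along $\pi\circ\gamma$, and $1-G(p^+)\le e^{\beta\ell}$. With $x=e^{-ah}$, inequality \eqref{eq:ell} gives
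\[
\beta\ell\le\frac{1-x^2}{4}\le\frac{1-x}{2}\le-\ln\frac{1+x}{2}=\ln\big(1+\tanh(ah/2)\big).
\]
Hence $G(p^+)\ge-\tanh(ah/2)$.

\emph{Step 3: along the geodesic.} The geodesic from $p^+$ to $p$ has velocity $N$ and length $h$, and $C''\ge a^2C$ along it. Therefore
\[
C(p)\ge C(p^+)\big(\cosh(ah)+G(p^+)\sinh(ah)\big)\ge C(p^+),
\]
because $\tanh(t/2)\sinh t=\cosh t-1$. This means that $d(p^+,z)\le d(p,z)$.
\end{proof}

\begin{theorem}\label{th:pinch}
If $-b^2\le K\le-a^2$ with $0<a\le b$, then $\tan\theta^*\ge a/(3b-a)$, that is,
\[
\sigma^*(\M)\ge\frac{a}{\sqrt{a^2+(3b-a)^2}}.
\]
\end{theorem}

\begin{proof}
Take $C=\cosh(a\rho)$ with $\rho=d(\cdot,z)$, so that $\|\grad C\|\le aC$. The radial eigenvalue of $\Hess C$ is $a^2C$. By Lemma~\ref{le:facts}(iii), the other eigenvalues lie between $a^2C$ and $abC\tanh(a\rho)/\tanh(b\rho)\le abC$, and $a\le U_u\le b$ on $u^\perp$. Thus Lemma~\ref{le:suff} applies.
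\end{proof}

The next example shows that this bound on $\tan\theta^*$ is within a factor $3/2$ of the best possible one, for every pinching ratio.

\begin{example}
Let $0<\delta<1/b$. Choose a smooth even function $k\colon\R\to[a^2,b^2]$ with $k(0)=a^2$ and $k(t)=b^2$ for $|t|\ge\delta$. Let $\varphi''=k\varphi$, $\varphi(0)=1$ and $\varphi'(0)=0$. The metric $dt^2+\varphi(t)^2dx^2$ on $\R^2$ is complete and has curvature $-k(t)$. At the origin, take $e=\partial_x$ and $n=\partial_t$. The line $t=0$ is a geodesic, so $\ip{U_en}{n}=a$. Along the $t$-axis, the eigenvalue of $U$ on the normal direction equals $b$ at $t=\delta$, and its derivative has modulus at most $b^2$ by Lemma~\ref{le:facts}. Hence $\ip{U_ne}{e}\ge b-b^2\delta$, and \eqref{eq:II} gives $\tan\theta^*\le a/(2b-2b^2\delta)$.
\end{example}

\subsection{Gap, rigidity and positivity}

In constant curvature, the necessary and the sufficient conditions meet.

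\begin{theorem}\label{th:gap}
If $\M$ is flat, then $\sigma^*(\M)=1$. Otherwise $\sigma^*(\M)\le1/\sqrt5$, and equality holds if and only if $\M$ has constant negative curvature.
\end{theorem}

\begin{proof}
In the flat case $p^+$ is the projection of $p$ onto the half-space $L_{q,v}$, so every angle is safe. Note that $\sin\theta=1/\sqrt5$ corresponds to $\tau=1/2$. If an angle with $\tau>1/2$ is safe, then \eqref{eq:III} forces $S_n=0$ for all $n$. Thus $U=0$, and $R=0$ by Lemma~\ref{le:facts}(ii). This proves the gap. Theorem~\ref{th:pinch} with $a=b$ now gives $\sigma^*=1/\sqrt5$ in constant negative curvature.

Conversely, let $\sigma^*(\M)=1/\sqrt5$. By continuity in $\tau$, Proposition~\ref{pr:nec} holds with $\tau=1/2$. Using \eqref{eq:II} in both orders, we get $\ip{U_{\pm n}e}{e}=\ip{U_en}{n}$. Hence $U_n=U_{-n}$. By \eqref{eq:III} and the equality case of the Cauchy--Schwarz inequality, every unit vector $e\perp n$ is an eigenvector of $S_n$. Thus $U_n$ is a scalar $\lambda(n)$ on $n^\perp$.

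Applied to a geodesic and to its reverse, Lemma~\ref{le:facts}(ii) now gives $U'=U^2+R=-U'$. So $\lambda(\gamma')$ is constant along every unit speed geodesic $\gamma$, and every plane containing $n$ has curvature $-\lambda(n)^2$. Any two vectors at a point lie in a common plane, so $\lambda$ depends only on the base point. Being constant along geodesics, it is constant. It is nonzero because $\M$ is not flat.
\end{proof}

Recall that a complete geodesic has \emph{rank one} if it carries no nonzero perpendicular parallel Jacobi field. Eberlein \cite{Eb} proved that the geodesic flow of a closed nonpositively curved manifold is Anosov if and only if all its geodesics have rank one.

\begin{theorem}\label{th:anosov}
Let $\M$ be nonflat. If $\sigma^*(\M)>0$, then every geodesic has rank one. The converse holds if the isometry group of $\M$ acts cocompactly. In particular, if $\M$ covers a closed manifold, then $\sigma^*(\M)>0$ if and only if the geodesic flow of that manifold is Anosov.
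\end{theorem}

\begin{proof}
Fix a safe angle with $\tau>0$. We first claim that
\begin{equation}\label{eq:allornothing}
S_ne_0=0\ \text{ for some unit } e_0\perp n\quad\Longrightarrow\quad S_n=0.
\end{equation}
Otherwise $S_n$ has a unit eigenvector $e_1$ with positive eigenvalue. Applying \eqref{eq:III} to $e=\cos\alpha\,e_0+\sin\alpha\,e_1$ gives $4\tau^2\sin\alpha\le\sin^2\alpha$, which is false for small $\alpha>0$.

Suppose that a unit speed geodesic $\gamma$ carries a nonzero perpendicular parallel Jacobi field. This field is bounded in both directions, so it lies in the kernel of $S_{\gamma'}$. By \eqref{eq:allornothing}, $S_{\gamma'}=0$. Let $e\perp\gamma'(t)$ be a unit vector. By \eqref{eq:II},
\[
2\tau\ip{U_{\pm e}\gamma'}{\gamma'}\le\ip{U_{\gamma'}e}{e}=0.
\]
Thus $S_e\gamma'=0$, and \eqref{eq:allornothing} gives $U_e=0$. By Lemma~\ref{le:facts}(ii) and Remark~\ref{re:par}, the normal space along the ray $s\mapsto\exp(se)$ is spanned by parallel Jacobi fields. So the operator $R$ vanishes along every ray normal to $\gamma$.

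Let $E_j$ be a parallel orthonormal frame normal to $\gamma$, and consider the diffeomorphism $(t,x)\mapsto\exp_{\gamma(t)}(\sum_jx_jE_j(t))$ onto $\M$. Its partial derivatives are the values at time one of Jacobi fields along these rays, with initial data $(J,J')=(\gamma',0)$ or $(0,E_j)$. Since $R=0$, they are the parallel transports of $\gamma'$ and $E_j$. The map is therefore an isometry, and $\M$ is flat, a contradiction.

For the converse, cocompactness gives $K\ge-b^2$ for some $b>0$. We claim that there is $a>0$ such that $U_u\ge2a$ on $u^\perp$ for all unit $u$. If not, there are orthonormal pairs $(u_j,x_j)$ with $U_{u_j}x_j\to0$. After applying isometries and passing to a subsequence, these pairs converge. The bounded Jacobi fields with $J_j(0)=x_j$ satisfy $\|J_j\|\le1$ on $[0,\infty)$ and $J_j'(0)\to0$. By Remark~\ref{re:par}, their limit is a unit perpendicular parallel Jacobi field along a ray $\gamma$. Moving the points $\gamma(j)$ into a compact set and taking another limit, we obtain such a field along a complete geodesic. This contradiction proves the claim. Note that $2a\le b$.

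Now let $\rho=d(\cdot,z)$, $C=\sqrt{\cosh(2a\rho)}$ and $t=\tanh(2a\rho)$. Then $\|\grad C\|=atC$. The radial eigenvalue of $\Hess C$ is $a^2(2-t^2)C\in[a^2C,abC]$. The other eigenvalues are $at\lambda C$, where $\lambda$ is an eigenvalue of $\Hess\rho$ on $(\grad\rho)^\perp$. By $\coth x\le1+1/x$ and Lemma~\ref{le:facts}(i),(iii),
\[
a/t\le\max\{2a,1/\rho\}\le\lambda\le b\coth(b\rho)\le b/t.
\]
Thus \eqref{eq:C} holds, and Lemma~\ref{le:suff} gives $\sigma^*(\M)>0$.
\end{proof}

\section{The Fej\'er tolerance of symmetric spaces}\label{sec:sym}

In this section, we compute $\sigma^*$ on all symmetric Hadamard manifolds. The remaining work concerns rank one, where we use the half-space model of \cite{CDKR} and \cite[Chapter~4]{BTV}, with the first coordinate halved.

After rescaling, $\M=\mathfrak v\times\mathfrak z\times(0,\infty)$. Here $\mathfrak v$ and $\mathfrak z$ are Euclidean spaces with a skew bilinear map $[\cdot,\cdot]\colon\mathfrak v\times\mathfrak v\to\mathfrak z$ of Heisenberg type. In particular,
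\begin{equation}\label{eq:bessel}
\ip{u}{\zeta}^2+|[u,\zeta]|^2\le|u|^2|\zeta|^2.
\end{equation}
We regard real numbers as elements of the Euclidean space $\R\oplus\mathfrak z$. For $p=(u,s,y)$ and $z=(u',s',y')$,
\begin{equation}\label{eq:dist}
\cosh^2\frac{d(p,z)}2=\frac{|y+Q|^2}{4yy'},\qquad Q=(Q_0,Q_1):=\big(y'+|u'-u|^2,\ s'-s-2[u,u']\big).
\end{equation}
At $q=(0,0,1)$ the three factors are orthogonal and $\partial_y$ is a unit vector. Put $W=(y+|u|^2,s)$. Then $\log_qp$ is a positive multiple of a vector whose first two components have lengths $2|u||1+W|$ and $2|s|$, and whose last component is $|W|^2-1$.

\begin{lemma}\label{le:rankone}
On a nonflat symmetric Hadamard manifold of rank one, the angle $\theta$ with $\tan\theta=1/\sqrt5$ is safe.
\end{lemma}

\begin{proof}
We may take $q=(0,0,1)$ and $v=-\partial_y$. Let $p=(u,s,y)$ be such that $(p,q,v)$ is $\theta$-admissible. This means that $|W|<1$ and
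\[
20\big(|s|^2+|u|^2|1+W|^2\big)\le(1-|W|^2)^2.
\]
Since $|W|\ge y$ and $|1+W|\ge1+y$, we have $y<1$ and
\begin{equation}\label{eq:E}
E^2:=|s|^2+(1+y)^2|u|^2\le(1-y^2)^2/20.
\end{equation}
By \eqref{eq:dist}, $B=-\ln y$ and $p^+=(u,s,1)$. The vector $Q$ is the same for $p$ and $p^+$, and
\[
|y+Q|^2/y-|1+Q|^2=(1-y)\big(|Q|^2/y-1\big).
\]
Suppose that $d(p^+,z)>d(p,z)$, so that $|Q|^2<y$. We must show that $z\notin L_{q,v}$. Equivalently, $W'=(y'+|u'|^2,s')$ must have norm less than one.

With $\zeta=u'-u$, we have $|\zeta|^2\le Q_0$ and
\[
W'=Q+(0,s)+|u|^2+2\big(\ip{u}{\zeta},[u,\zeta]\big).
\]
Using \eqref{eq:bessel}, and $|x|\le(1+|x|^2)/2$ for $x=Q+(0,s)$, we obtain
\begin{equation}\label{eq:Wprime}
|W'|<\frac{1+y}2+\Big(|u|^2+\frac{|s|^2}2\Big)+\Big(|s||Q_1|+2|u|\sqrt{Q_0}\Big).
\end{equation}
Set $m=\max\{1,(1+y)^2/2\}$ and $\varphi=y(1+y)^2+4(1+y)^{-2}$. By \eqref{eq:E}, the first bracket is at most $(1-y)^2m/20$. By the Cauchy--Schwarz inequality, the second is at most
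\[
E\Big(y-Q_0^2+\frac{4Q_0}{(1+y)^2}\Big)^{1/2}\le E\Big(y+\frac4{(1+y)^4}\Big)^{1/2}\le(1-y)\sqrt{\varphi/20}.
\]
The function $\varphi+(1-y)m$ is the maximum of $\varphi+1-y$ and $\frac12(1+y)^3+4(1+y)^{-2}$. Both are convex on $[0,1]$ and at most $5$ at the endpoints. Hence $\varphi\le5-(1-y)m$, and
\[
\sqrt{\varphi/20}\le\tfrac12\sqrt{1-(1-y)m/5}\le\tfrac12-(1-y)m/20.
\]
The two brackets in \eqref{eq:Wprime} thus add up to at most $(1-y)/2$, and $|W'|<1$.
\end{proof}

\begin{theorem}\label{th:sym}
Let $\M$ be a nonflat symmetric Hadamard manifold. Then $\sigma^*(\M)$ equals $1/\sqrt5$ if the curvature is constant, $1/\sqrt6$ if $\M$ has rank one and nonconstant curvature, and $0$ if $\M$ has rank at least two.
\end{theorem}

\begin{proof}
The first and last cases follow from Theorems~\ref{th:gap} and~\ref{th:anosov}. In the second case, Lemma~\ref{le:rankone} gives $\sigma^*\ge1/\sqrt6$. A safe angle is also safe in every complete totally geodesic submanifold, so it suffices to prove the reverse inequality in $\C\Hy^2$.

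Take an orthonormal basis $e,ie,e',ie'$, and let $n=c\,ie+s\,e'$ with $c=\sqrt{1/3}$ and $s=\sqrt{2/3}$. Example~\ref{ex:U} gives $U_en=n+c\,ie$ and $U_{-n}e=(1+c^2)e-cs\,ie'$. Hence
\begin{equation}\label{eq:Y}
\ip{U_en}{n}=\tfrac43,\qquad Y(e,n)=(1+c^2)e-cs^2\,ie+c^2s\,e'-cs\,ie',\qquad\|Y(e,n)\|^2=\tfrac{20}9.
\end{equation}
By \eqref{eq:I}, $\tan\theta^*\le1/\sqrt5$, that is, $\sigma^*\le1/\sqrt6$.
\end{proof}

\section{The hybrid algorithm with classical subgradients}\label{sec:alg}

In this section, we return to problem \eqref{eq:problem}. The algorithm below is the BHPPM of \cite{DFLU}, with $A$ in place of the Busemann subdifferential.

\begin{algorithm}[H]
\caption{BHPPM for a monotone vector field $A$}\label{alg}
\begin{description}
\item[Step 0.] Fix $p_0\in\M$ and $\sigma\in[0,1)$, and put $k=0$.
\item[Step 1.] Choose $\mu_k>0$, and find $q_k\in\M$ and $v_k\in A(q_k)$ with
\begin{equation}\label{eq:err}
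\|v_k-\mu_k\log_{q_k}p_k\|\le\sigma\max\{\mu_kd(q_k,p_k),\|v_k\|\}.
\end{equation}
If $v_k=0$ or $q_k=p_k$, return $p_k$.
\item[Step 2.] Let $p_{k+1}$ be the projection of $p_k$ onto $\{B_{q_k,-v_k}=0\}$. Increase $k$ by one and repeat Step~1.
\end{description}
\end{algorithm}

By \eqref{eq:err}, each stopping condition implies the other, so a returned point solves \eqref{eq:problem}. We call an infinite sequence generated by the algorithm a \emph{run}.

\begin{lemma}\label{le:angle}
Let $p_k\ne q_k$ and $v_k\ne0$. Then \eqref{eq:err} holds for some $\mu_k>0$ if and only if $(p_k,q_k,v_k)$ is $\theta$-admissible for $\theta=\arcsin\sigma$.
\end{lemma}

\begin{proof}
If $\|x-y\|\le\sigma\|x\|$, the angle between $x$ and $y$ is at most $\arcsin\sigma$. Apply this with $x$ the longer of $v_k$ and $\mu_k\log_{q_k}p_k$. Conversely, choose $\mu_k$ so that $\mu_k\log_{q_k}p_k$ is the orthogonal projection of $v_k$ onto the line spanned by $\log_{q_k}p_k$.
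\end{proof}

From now on, $\theta=\arcsin\sigma$.

\subsection{Convergence analysis}

Definition~\ref{def:tol} only says that distances do not increase. Strictly below the threshold, this improves to a quantitative descent.

\begin{theorem}\label{th:conv}
Let $A$ be monotone with closed graph, and let $z$ be any zero of $A$. Let $\sigma<\sigma^*(\M)$ and $\kappa=\cos\theta\,\sin(\theta^*-\theta)>0$. Every run of Algorithm~\ref{alg} satisfies
\begin{equation}\label{eq:descent}
d^2(p_{k+1},z)\le d^2(p_k,z)-\kappa\,d^2(p_k,q_k),\qquad\forall k\ge0,
\end{equation}
and
\begin{equation}\label{eq:rate}
\min_{0\le k\le j}\|v_k\|\le\frac{d(p_0,z)}{(1-\sigma)\sqrt\kappa}\Big(\sum_{k=0}^j\mu_k^{-2}\Big)^{-1/2},\qquad\forall j\ge0.
\end{equation}
If $\sum_k\mu_k^{-2}=+\infty$, then $\{p_k\}$ converges to a zero of $A$.
\end{theorem}

\begin{proof}
Drop the index $k$, put $r=d(p,q)$, and take $\theta'\in(\theta,\theta^*)$. By \eqref{eq:h}, the number $\rho=r\sin(\theta'-\theta)$ satisfies $\rho<r\cos\theta\le h$. Let $\eta\colon[0,h]\to\M$ be the unit speed geodesic from $p^+$ to $p$, and let $p'=\eta(h-\rho)$. By \eqref{eq:log}, $\|\log_qp'-\log_qp\|\le\rho$, so these vectors make an angle of at most $\theta'-\theta$. Thus $(p',q,v)$ is $\theta'$-admissible, and its projection is again $p^+$.

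Since $\theta'$ is safe and $z\in L_{q,v}$, the function $\psi(t)=d^2(\eta(t),z)$ satisfies $\psi(h-\rho)\ge\psi(0)$. Convexity of $\psi(t)-t^2$ then gives
\[
\frac{\psi(h)-\psi(0)}h-h\ge\frac{\psi(h-\rho)-\psi(0)}{h-\rho}-(h-\rho)\ge\rho-h.
\]
Hence $\psi(h)-\psi(0)\ge h\rho\ge r^2\cos\theta\sin(\theta'-\theta)$. Letting $\theta'\uparrow\theta^*$ proves \eqref{eq:descent}.

The rest is the usual Fej\'er argument, as in \cite{SS,DFLU}. By \eqref{eq:err}, $(1-\sigma)\|v_k\|\le\mu_kd(p_k,q_k)$. Summing \eqref{eq:descent} gives
\[
(1-\sigma)^2\sum_k\mu_k^{-2}\|v_k\|^2\le\sum_kd^2(p_k,q_k)\le d^2(p_0,z)/\kappa.
\]
This proves \eqref{eq:rate} and shows that $d(p_k,q_k)\to0$. If $\sum_k\mu_k^{-2}=+\infty$, then $\|v_k\|\to0$ along a subsequence. Since $\{p_k\}$ is bounded, we may assume that $p_k$ and $q_k$ tend to some $\bar z$ along it. The graph is closed, so $0\in A(\bar z)$. By \eqref{eq:descent}, $d(p_k,\bar z)$ is nonincreasing, and hence it tends to zero.
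\end{proof}

In the flat case $\kappa=1-\sigma^2$. In general, if $\mu_k$ is bounded above, then \eqref{eq:rate} is of order $1/\sqrt j$.

\subsection{Failure of convergence above the threshold}

We now show that on symmetric spaces no other argument can give convergence for a larger tolerance. We need two auxiliary constructions. A superscript $F$ denotes the component tangent to a submanifold $F$.

\begin{lemma}\label{le:killing}
Let $F\subset\M$ be complete and totally geodesic, and let $X$ be a Killing field of $F$ with $X(z)=0$. Define $A_X(x)=X(x)+(T_xF)^\perp$ for $x\in F$, and $A_X(x)=\varnothing$ otherwise. Then $A_X$ is monotone, has closed graph, and has $z$ as a zero. For every $p\in\M$ and $\mu>0$, there is $x\in F$ with $\mu\log_xp\in A_X(x)$.
\end{lemma}

\begin{proof}
The first assertions are immediate, since $\log_xy\in T_xF$ for $x,y\in F$. With $\phi=\frac12d^2(\cdot,p)|_F$, the last inclusion reads
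\begin{equation}\label{eq:res}
X(x)+\mu\grad\phi(x)=0.
\end{equation}
On a large sphere of $F$ centered at $z$, the field $X$ is tangent, while $\ip{\grad\phi(x)}{-\log_xz}\ge\phi(x)-\phi(z)>0$. The field in \eqref{eq:res} thus points outward, and Brouwer's theorem provides a zero.
\end{proof}

The second construction is a step that leaves a flat plane. Let $\gamma$ be a unit speed geodesic of $\Hy^2$, with $K=-1$. We give $F=\gamma\times\R\subset\Hy^2\times\R$ the Euclidean coordinates $(x,t)\leftrightarrow(\gamma(x),t)$. Let $u$ be a unit vector making an angle $\delta\in(0,\pi/2)$ with $\gamma'(0)$. Put $c=\cos\delta$ and $B_0=B_{\gamma(0),-u}$. For $r>0$ and $\lambda\in[c,1]$, define
\begin{equation}\label{eq:gadget}
q=(0,0),\qquad v=(u,\lambda),\qquad p=(r,T),\qquad T=\frac{(1+\lambda^2)r-B_0(\gamma(r))}{\lambda}.
\end{equation}
Thus $p,q\in F$ and $v^F=(c,\lambda)$.

\begin{lemma}\label{le:gadget}
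Given $\theta>0$, fix $\delta$ small enough. For all small $r$ and all $\lambda\in[c,1]$, the triple \eqref{eq:gadget} is $\theta$-admissible. Its projection is $p^+=(y,T-\lambda r)$, where $y\in\Hy^2\setminus\gamma$ does not depend on $\lambda$. Uniformly for $|x|\le2r$,
\begin{equation}\label{eq:foot}
\ip{\log_{\gamma(x)}y}{\gamma'(x)}=r-x-cr-r^2\sin^2\delta+O(r^3).
\end{equation}
\end{lemma}

\begin{proof}
By Example~\ref{ex:U}, the function $g=(B_0\circ\gamma)'$ satisfies $g'=1-g^2$ and $g(0)=c$. Hence $g(r)=c+r\sin^2\delta+O(r^2)$ and $T/r=(1+\lambda^2-c)/\lambda+O(r)$. For small $\delta$ and $r$, both $v$ and $r^{-1}\log_qp$ are close to $(\gamma'(0),1)$, which gives admissibility.

In the product, $B=(B_0+\lambda t)/\sqrt{1+\lambda^2}$. Thus $h=r\sqrt{1+\lambda^2}$, and $p^+$ has the stated form with $y=\exp_{\gamma(r)}(-r\grad B_0)$. Since $|g(r)|<1$, we have $y\notin\gamma$. In normal coordinates at $\gamma(x)$, the Christoffel symbols are $O(r)$ on a ball of radius $O(r)$. Therefore
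\[
\log_{\gamma(x)}y=(r-x)\gamma'(x)-rP\grad B_0(\gamma(r))+O(r^3),
\]
where $P$ is parallel transport along $\gamma$. This gives \eqref{eq:foot}.
\end{proof}

\begin{theorem}\label{th:fail}
Let $\M$ be a symmetric Hadamard manifold and $\sigma^*(\M)<\sigma<1$. There is a field $A_X$ as in Lemma~\ref{le:killing} for which Algorithm~\ref{alg} has a nonconvergent run with $\inf_k\|v_k\|>0$. In rank one, $\mu_k$ can be taken constant. In higher rank, the run and the sequence $\{\mu_k\}$ can be taken periodic.
\end{theorem}

\begin{proof}
\emph{Rank one.} Let $F\subset\M$ be a totally geodesic $\Hy^2$ if the curvature is constant, and a totally geodesic $\C\Hy^2$ otherwise. Its complex dimension is $m=1$ or $m=2$. Fix $q\in F$. Take any orthonormal pair $e,n$ if $m=1$, and the pair in \eqref{eq:Y} if $m=2$. In both cases the vector $Y=Y(e,n)$ satisfies $\frac12\ip{U_en}{n}=\|Y\|\tan\theta^*$.

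Apply Lemma~\ref{le:exp} in $F$ with $w=t\tan\theta\,Y/\|Y\|$, where $t\in[0,1]$. Fix $D$ large and then $r$ small. For $t=1$ we get $d(p^+,z)>d(p,z)$. For $t=0$ we have $p^+=q$, and $d(q,z)<d(p,z)$ by \eqref{eq:log}. Hence some $t$ gives a $\theta$-admissible triple $(p,q,n)$ with $d(p^+,z)=d(p,z)$.

Identify $F$ with $T_zF=\C^m$ through $\log_z$. Then $U(m)$ acts linearly by isometries, and $|p|=|p^+|$. As $n$ is tangent to the sphere about $z$, there is a skew-Hermitian matrix $\Omega$ whose Killing field $X(x)=\Omega x$ satisfies $X(q)=n$. We claim that $\Omega$ can be chosen so that some $g\in U(m)$ commutes with $\Omega$ and maps $p$ to $p^+$. This is clear for $m=1$.

For $m=2$, let $\Pi$ be the orthogonal projection onto $(\C q)^\perp$. Adding a real multiple of $i\Pi$ to $\Omega$ does not change $X(q)$. The differential of $\log_z$ at $q$ maps $\C e$ onto $\C q$, and maps $\C e'$ onto $(\C q)^\perp$ by a homothety of ratio $D/\sinh D$. By Lemma~\ref{le:exp}, uniformly in $t$,
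\[
|\Pi p|^2-|\Pi p^+|^2=(D/\sinh D)^2\big(s^2+2s\ip{w}{e'}\big)r^2+O(r^3).
\]
Since $\ip{w}{e'}\ge0$ by \eqref{eq:Y}, this is positive for small $r$. We can therefore adjust $\Omega$ so that the Hermitian form of $i\Omega$ takes equal values at $p$ and $p^+$. Now $|p|=|p^+|$, and $\Omega$ has at most two eigenspaces. It follows that $p$ and $p^+$ have components of equal norm in each eigenspace, which proves the claim.

The isometry $g$ preserves $X$. Hence $p_k=g^kp$, $q_k=g^kq$ and $v_k=X(q_k)$ define a run for $A_X$ with constant $\mu_k$. It satisfies $\|v_k\|=1$ and $d(p_k,p_{k+1})=h>0$ for all $k$.

\emph{Higher rank.} Work in a totally geodesic $\Hy^2\times\R$, and take the triple \eqref{eq:gadget} with $\lambda=1$. Let $\gamma(x_0)$ be the point of $\gamma$ nearest to $y$. Then $|x_0-r|\le r$, and \eqref{eq:foot} gives $r-x_0>cr$ for small $r$. The point of $F$ nearest to $p^+$ is $p'=p-(r-x_0,r)$, so $\ip{p'-p}{(1,-c)}<0$. Consequently, for $z=D(1,-c)$ with $D$ large,
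\[
|p'-z|>|p-z|>0,\qquad v^F\perp q-z.
\]
Identify $F$ with $\C$, with origin at $z$. We can choose the orientation and $\omega>0$ so that $X(x)=i\omega x$ satisfies $X(q)=v^F$. Then $v\in A_X(q)$, and the first step takes $p$ to $p^+$.

Next take an exact step from $p^+\notin F$ with parameter $\mu$. It leads to a solution $x_\mu\in F$ of \eqref{eq:res}, where $\phi=\frac12d^2(\cdot,p^+)|_F$ is $1$-strongly convex with minimizer $p'$. Thus
\[
\mu|x_\mu-p'|^2\le-\ip{X(x_\mu)}{x_\mu-p'}=-\ip{X(p')}{x_\mu-p'},
\]
and $x_\mu\to p'$ as $\mu\to\infty$. Fix $\mu$ with $|x_\mu|>|p|$.

Finally, an exact step from $x\in F\setminus\{0\}$ with parameter $\omega\cot\alpha$, where $\alpha\in(0,\pi/2)$, leads to $xe^{-i\alpha}\cos\alpha$. Let $\Theta\ge2\pi$ be an argument of $x_\mu/p$. Consider the product $\prod_j\cos\alpha_j$ on the convex set
\[
\Big\{\alpha\in(0,\pi/2)^l:\ \sum_j\alpha_j=\Theta\Big\}.
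\]
For large $l$, it exceeds $|p|/|x_\mu|$ when the angles are equal, and it tends to zero as $\alpha_1\to\pi/2$. So it equals $|p|/|x_\mu|$ somewhere. The corresponding $l$ exact steps lead from $x_\mu$ back to $p$ and close the cycle.
\end{proof}

\subsection{Cycles for convex functions}

The preceding fields involve rotations. We finish by showing that cycles also occur for convex minimization, which is the setting of \cite{DFLU}. For large errors, two steps suffice.

\begin{example}\label{ex:two}
In the upper half-plane, let $q=(0,1)$, $v=(0,-1)$ and $p=(x,y)$, with $x>0$ and $x^2+y^2<1$. The angle between $v$ and $\log_qp$ has tangent $2x/(1-x^2-y^2)$, and $p^+=(x,1)$. The midpoint $z=(x,\sqrt y)$ of $p$ and $p^+$ satisfies $\ip{v}{\log_qz}<0$ when $x^2+y>1$. The point reflection in $z$ preserves the function \eqref{eq:valley} and exchanges $p$ with $p^+$, so it produces a run of period two. Taking $y=2/3$ and $x\downarrow1/\sqrt3$ shows that this happens whenever $\sigma>\sqrt{27/28}$.
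\end{example}

On positive definite matrices, arbitrarily small errors suffice.

\begin{theorem}\label{th:cycle}
For every $\sigma\in(0,1)$ there are an integer $n$ and a Lipschitz convex function $f\colon\mathbb P_{n+1}\to\R$, attaining its minimum, such that Algorithm~\ref{alg} with $A=\partial f$ has a nonconstant periodic run with periodic $\{\mu_k\}$.
\end{theorem}

\begin{proof}
\emph{Step 1: leaving a flat plane and returning to it.} Start with the step \eqref{eq:gadget}. By \eqref{eq:foot},
\[
\chi:=\ip{\log_{\gamma(-r)}y}{\gamma'(-r)}=(2-c)r-r^2\sin^2\delta+O(r^3)>0.
\]
Let $q'=(-r,\ T-\lambda r-\lambda\chi/c)\in F$ and $v'=\log_{q'}p^+$. The triple $(p^+,q',v')$ is an exact step ending at $q'$, and $(v')^F=(\chi/c)(c,\lambda)$. Put
\[
\lambda_0:=\frac{2r}{r+\chi/c}=c\Big(1+\frac r2\sin^2\delta+O(r^2)\Big).
\]
At $\lambda=\lambda_0$ we have $q'-p=-(2r,2r)$, and $T/r\to c+1/c-1$ as $r\to0$. This limit lies in $(1,2)$ for small $\delta$. Fix $r$ so small that $c<\lambda_0<1$, and $r<T<2r$ at $\lambda=\lambda_0$.

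Use the orthonormal basis $e_0=(-1,1)/\sqrt2$, $e_1=-(1,1)/\sqrt2$. Both $v^F$ and $(v')^F$ are positive multiples of $\nu=\varepsilon e_0-e_1$, where $\varepsilon=(\lambda-c)/(\lambda+c)$. Write
\[
q-p=\alpha e_1-\beta e_0,\qquad q'-p=\ell e_1-\eta e_0.
\]
All coefficients depend continuously on $\lambda$. We have $\beta=(T-r)/\sqrt2$ and $\eta=\sqrt2\,r(\lambda/\lambda_0-1)$, and $q'-q=(-r,T-2r)$ at $\lambda=\lambda_0$. Hence, for $\lambda$ near $\lambda_0$,
\begin{equation}\label{eq:signs}
\varepsilon,\beta,\ell>0,\qquad\ip{\nu}{q'-q}<0.
\end{equation}
Moreover, $\eta=0$ at $\lambda_0$ and $\eta>0$ for $\lambda>\lambda_0$.

\emph{Step 2: a closed sequence of admissible steps.} Scale the metric of $\mathbb P_{n+1}$ so that its $2\times2$ blocks are copies of $\Hy^2\times\R$ with curvature $-1$ in the first factor. The diagonal matrices form a flat, which we now denote by $F$ and identify with a Euclidean space by the logarithm. Choose its orthonormal basis so that $e_0$ is a positive multiple of $E_{00}$ and $e_k$ is a negative multiple of $E_{kk}$ for $1\le k\le n$.

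The block with indices $\{0,k\}$ is totally geodesic, and its $\R$ factor has direction $e_0-e_k$. Diagonal congruences act on $F$ as translations. Hence the two steps above can be started at any point of $F$, with $e_k$ in place of $e_1$. We start at $x_0=0$ and use $k=1,\dots,n$ in turn. The $k$-th pair of steps has base points
\[
y_k=x_{k-1}+\alpha e_k-\beta e_0,\qquad x_k=\ell(e_1+\dots+e_k)-k\eta e_0,
\]
and it leads from $x_{k-1}$ to $x_k$. The $F$-components of its two vectors are positive multiples of $\nu_k=\varepsilon e_0-e_k$.

Using the values at $\lambda=\lambda_0$, fix $D=2\ell/\varepsilon$ and $n>(D/(\ell\tan\theta))^2$. Let $z$ be the orthogonal projection of $-De_0$ onto $x_n^\perp$. At $\lambda_0$ we have $z=-De_0$ and $\ip{\nu_k}{z-x_k}=-\ell$, so
\begin{equation}\label{eq:close}
\|z\|<\|x_n\|\tan\theta,\qquad\ip{\nu_k}{z-x_k}<0\quad(1\le k\le n).
\end{equation}
Fix $\lambda>\lambda_0$ so close to $\lambda_0$ that \eqref{eq:signs} and \eqref{eq:close} persist. The triple with point $x_n$, base point $z$ and vector $x_n\in T_zF$ is then $\theta$-admissible. Its horosphere meets $F$ in the hyperplane $x_n^\perp$, so its projection is $0=x_0$. We have obtained a cycle of $2n+1$ admissible steps.

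\emph{Step 3: the convex function.} Denote by $(\xi_i,\zeta_i)$, $1\le i\le2n+1$, the list
\[
(y_1,\nu_1),\ (x_1,\nu_1),\ \dots,\ (y_n,\nu_n),\ (x_n,\nu_n),\ (z,x_n),
\]
and let $\xi_{2n+2}=z-tx_n$ with $t>0$ small. For $j>k$,
\[
\ip{\nu_k}{x_j-x_k}=-\varepsilon(j-k)\eta<0,\qquad\ip{\nu_k}{y_j-x_k}=-\varepsilon\big((j-1-k)\eta+\beta\big)<0.
\]
Together with \eqref{eq:signs} and \eqref{eq:close}, this gives $\vartheta>0$ such that $\ip{\zeta_i}{\xi_j-\xi_i}\le-\vartheta$ whenever $i<j$. On $F$, define
\[
g(x)=\max\Big\{0,\ \max_{1\le i\le2n+1}\Lambda_i\big(\ip{\zeta_i}{x-\xi_i}+\vartheta\big)\Big\}.
\]
At $\xi_j$, the terms with $i<j$ are nonpositive and the $j$-th term is $\Lambda_j\vartheta$. Choosing $\Lambda_{2n+1},\dots,\Lambda_1>0$ successively large enough, we make the $j$-th term maximal at $\xi_j$. Thus $\Lambda_j\zeta_j\in\partial g(\xi_j)$ for $j\le2n+1$, and $g(\xi_{2n+2})=0$.

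Let $w_j$ be the positive multiple of the vector of the $j$-th step for which $w_j^F=\Lambda_j\zeta_j$. Take $\Lambda\ge\max_j\|w_j\|$ and set
\[
f(x)=\inf_{y\in F}\{g(y)+\Lambda\,d(x,y)\},\qquad x\in\mathbb P_{n+1}.
\]
This function is nonnegative and Lipschitz, and it vanishes at $\xi_{2n+2}$. It is convex because $d$ is jointly convex. For $x\in\mathbb P_{n+1}$ and $y\in F$, inequality \eqref{eq:log} gives
\[
g(y)+\Lambda d(x,y)\ge g(\xi_j)+\ip{w_j}{\log_{\xi_j}y}+\Lambda\|\log_{\xi_j}x-\log_{\xi_j}y\|\ge g(\xi_j)+\ip{w_j}{\log_{\xi_j}x}.
\]
Since $f(\xi_j)\le g(\xi_j)$, we conclude that $w_j\in\partial f(\xi_j)$. By Lemma~\ref{le:angle}, repeating the cycle gives a run for $A=\partial f$ with periodic parameters.
\end{proof}

\section{Conclusions}\label{sec:concl}

Projection onto a horosphere can correct an inexact proximal step even when the horosphere does not separate the iterate from the solutions. The error that it absorbs is measured by $\sigma^*(\M)$. This constant drops from $1$ to at most $1/\sqrt5$ as soon as there is any curvature. It remains positive under pinched negative curvature, and it vanishes when a nonflat manifold contains a flat plane. On symmetric spaces it is also the exact convergence threshold for monotone fields.

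Two questions remain open. First, on nonsymmetric manifolds we have not shown that loss of Fej\'er descent leads to loss of convergence. Second, on a fixed manifold, convex minimization alone may converge for some $\sigma>\sigma^*(\M)$, without Fej\'er descent. On the hyperbolic plane, Theorem~\ref{th:conv} and Example~\ref{ex:two} place that threshold between $1/\sqrt5$ and $\sqrt{27/28}$. In Theorem~\ref{th:cycle} the matrix size depends on $\sigma$, and we do not know whether this is necessary.

\end{document}
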